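# Bounded denominators in the configuration LP: the threshold is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encz, Mastrolilli and Vercesi conjectured that the configuration LP of the restricted assignment problem has a half-integral solution whenever it is feasible. We refute this conjecture and determine the increase in makespan that makes bounded denominators possible. Below a factor of $3/2$, no bound on the denominators or on the number of machines used by a job can be guaranteed, even for processing times in $\{1,2\}$. At the factor $3/2$, every instance has a $1/k$-integral solution for all $k\ge k_0$, where $k_0$ is a large absolute constant.

We also show that, at the optimal LP makespan, denominators are unbounded already on three identical machines. For unrelated machines, the worst-case cost of $1/k$-integrality is a factor of exactly $2$ for every $k$.

## 1 Introduction

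An instance $P$ of the *restricted assignment problem* $P|\mathcal M_j|C_{\max}$ has $n$ jobs and $m$ machines. Job $j$ has a processing time, or size, $p_j\in\mathbb N_+$ and is allowed on a set $\mathcal M_j$ of machines. We write $\mathrm{IP}(P)$ for the optimal makespan. Let $\mathcal C_i(P,T)$ be the family of *configurations* of machine $i$, that is, the sets $C$ of jobs allowed on $i$ with total size $p(C)\le T$. The *configuration LP* [1], denoted by $\mathrm{CLP}(P,T)$, asks for a vector $x\ge0$ with
$$
\sum_{C\in\mathcal C_i(P,T)}x_{i,C}=1\quad(i\in[m]),\qquad
\sum_{i\in[m]}\ \sum_{C\in\mathcal C_i(P,T):\,j\in C}x_{i,C}=1\quad(j\in[n]).
$$
Let $\mathrm{LP}(P)$ be the least integer $T$ for which this system is feasible. The integrality gap is the supremum of $\mathrm{IP}(P)/\mathrm{LP}(P)$. Svensson [15] proved that it is below $2$, and the best published bounds are $3/2$ [7] and $11/6$ [8].

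Encz, Mastrolilli and Vercesi [4] study this gap by reducing arbitrary instances to structured ones. They prove that it equals $1$ on two machines. On the basis of experiments, they conjecture that $\mathrm{CLP}(P,\mathrm{LP}(P))$ always contains a half-integral point. Every job could then be confined to two machines without changing $\mathrm{LP}(P)$, which would reduce the general problem to *graph balancing*.

A single counterexample leaves several repairs open. One could allow a larger denominator, bound only the number of machines per job, or accept a somewhat larger makespan. We show that the first two repairs become possible exactly when the makespan may grow by a factor of $3/2$. Below this factor, the denominator may have to be exponential in the number of machines, and a job may have to use arbitrarily many machines (Theorem 5). At this factor, both are bounded by an absolute constant (Theorem 6). Our constant is very large, and for the denominator $2$ itself we prove only the lower bound.

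The closest earlier work to our upper bound is by Chakrabarty, Khanna and Li [3], who build on Feige [5]. For instances with one heavy and one light job size, they coarsen a fractional solution until the positive fractions of heavy jobs are bounded below by a constant. Their coarsened solutions cover only a constant fraction of each heavy job and treat light jobs as divisible. We allow arbitrary sizes and obtain an actual solution of the configuration LP, with the optimal loss. On the lower bound side, instances with sizes $\{1,2\}$ and no *integral* solution at $T=2$ appear in [7], and Shavit [13] classifies the smallest ones in graph balancing. We extend gadgets of this kind to encode systems of linear equations.

Section 2 fixes the terminology. Section 3 contains the two bounds for restricted assignment, and Sections 4 and 5 treat identical and unrelated machines. Section 6 discusses what remains open. The longer proofs are given in Appendices A, B and C.

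## 2 Solutions with bounded denominators

The *amount* of job $j$ on machine $i$ in a solution $x$ is $\sum_{C\ni j}x_{i,C}$. The job *uses* the machine if this amount is positive.

**Definition 1.** A vector $x$ is *$1/k$-integral* if $kx$ is integral. Let $\mathrm{LP}_k(P)$ be the least integer $T$ for which $\mathrm{CLP}(P,T)$ has a $1/k$-integral solution. For a class $\mathcal P$ of instances, let
$$
\mathrm{IG}_k(\mathcal P):=\sup_{P\in\mathcal P}\frac{\mathrm{LP}_k(P)}{\mathrm{LP}(P)}.
$$

We have $\mathrm{LP}\le\mathrm{LP}_k\le\mathrm{LP}_1=\mathrm{IP}$. Thus $\mathrm{IG}_1$ is the integrality gap, and the conjecture of [4] says that $\mathrm{IG}_2(P|\mathcal M_j|C_{\max})=1$.

**Lemma 2.** *Suppose that each machine $i$ has $k$ bins, each bin holds a configuration from $\mathcal C_i(P,T)$, and every job lies in at least $k$ bins. Then $\mathrm{CLP}(P,T)$ has a $1/k$-integral solution.*

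*Proof.* Delete surplus copies of jobs and give every bin the weight $1/k$. ∎

A bin holds a set, so two copies of one job may not share a bin. This restriction is the main difficulty in the upper bound.

The following standard fact holds because the incidence matrix of the union of two laminar families is totally unimodular [12, Chapter 41].

**Lemma 3.** *Let $\mathcal L_1,\mathcal L_2$ be laminar families on a finite set $E$, and let $\xi\in\mathbb R^E$. There is $\xi'\in\mathbb Z^E$ such that $\lfloor\xi(S)\rfloor\le\xi'(S)\le\lceil\xi(S)\rceil$ whenever $S$ is a singleton or belongs to $\mathcal L_1\cup\mathcal L_2$. For rational $\xi$, it can be found in polynomial time.*

## 3 Restricted assignment

### 3.1 Below the factor 3/2

The conjecture fails already within graph balancing.

**Proposition 4.** *There is a graph balancing instance $P$ with six machines, ten jobs and sizes in $\{1,2\}$ such that $\mathrm{LP}(P)=2$ and $\mathrm{LP}_2(P)\ge3$.*

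*Proof.* We name each job by its allowed machines. The jobs $12$ and $34$ have size $2$. The jobs $5,15,15',23,26,35,46,46'$ have size $1$. Table 1 shows that $\mathrm{LP}(P)=2$.

| Machine | Bin 1 | Bin 2 | Bin 3 |
|---|---|---|---|
| 1 | $12$ | $15,\ 15'$ | $15,\ 15'$ |
| 2 | $12$ | $12$ | $23,\ 26$ |
| 3 | $34$ | $23,\ 35$ | $23,\ 35$ |
| 4 | $34$ | $34$ | $46,\ 46'$ |
| 5 | $5,\ 15$ | $5,\ 15'$ | $5,\ 35$ |
| 6 | $26,\ 46$ | $26,\ 46'$ | $46,\ 46'$ |

*Table 1. A $1/3$-integral solution at $T=2$.*

Take any solution at $T=2$. Let $\alpha$ be the amount of job $12$ on machine 1, and $\beta$ the amount of job $34$ on machine 3. A job of size $2$ fills its configuration. Hence a unit job has amount at most $1-\alpha,\ \alpha,\ 1-\beta,\ \beta$ on machines $1,2,3,4$, respectively. The load of machine 5, the coverage of job $23$ and the load of machine 6 give
$$
2\alpha+\beta\le1,\qquad\alpha\ge\beta,\qquad(1-\alpha)+2(1-\beta)\le2.
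$$
Therefore $1\ge2\alpha+\beta\ge\alpha+2\beta\ge1$, and $\alpha=\beta=1/3$. ∎

The same mechanism encodes any system $Az=\mathbf 1$, $z\ge0$, whose matrix has non-negative integer entries and no zero row or column (Lemma 11). Three choices of $A$, given in Appendix A, yield the following theorem.

**Theorem 5.** *For every $k\ge1$, $\mathrm{IG}_k(P|\mathcal M_j|C_{\max})\ge3/2$. More precisely, the following hold for instances with sizes in $\{1,2\}$.*

1. *For every $N\ge1$ there is an instance with $2N+1$ machines and $\mathrm{LP}(P)=2$ in which one job has amount $1/N$ on each of $N$ machines, in every solution of $\mathrm{CLP}(P,2)$.*
2. *For every $t\ge1$ there is an instance with $12t+3$ machines and $\mathrm{LP}(P)=2$ such that $\mathrm{LP}_k(P)=3$ unless $2^t$ divides $k$.*
3. *For every fixed $k$, it is NP-hard to distinguish $\mathrm{LP}_k(P)=2$ from $\mathrm{LP}_k(P)=3$.*

### 3.2 At the factor 3/2

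Scale the makespan to $1$. Every configuration then has room for one more job of size at most $1/2$. To see why this is not immediately enough, consider a machine that holds many tiny jobs, of total size $1$, with weight $1-\delta$, and a job of size $1$ with weight $\delta\ll1/k$. If the latter job receives a bin there, half of the tiny volume must leave that bin. The other bins of the machine already contain these jobs, so the copies must move to other machines. These moves must be coordinated across the whole instance.

We say that a job of size at most $1/2$ *resides* on a machine if almost all of it is there. Its missing copies are sent to the other machines in the proportions given by the LP. (Light jobs also have a home machine in [3].) The volume that each machine receives is then a linear function of the chosen configurations, and the coefficients of each configuration have bounded sum. This lets us choose a *template* for every bin by an argument of Beck–Fiala type (Lemma 12). We next repair the jobs larger than $1/3$, which takes only $O(\sqrt k)$ bins per machine out of further use (Lemma 13). The remaining jobs fit fractionally into the other bins up to load $7/6$ (Lemma 14), and rounding them adds at most $1/3$.

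**Theorem 6.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, let $P$ be a restricted assignment instance, and suppose that $\mathrm{CLP}(P,T)$ is feasible. Then $\mathrm{CLP}(P,\lfloor3T/2\rfloor)$ has a $1/k$-integral solution. Consequently,*
$$
\mathrm{IG}_k(P|\mathcal M_j|C_{\max})=\tfrac32\qquad\text{for all }k\ge k_0.
$$
*For fixed $k$, this solution can be computed in polynomial time from the non-zero entries of a rational solution of $\mathrm{CLP}(P,T)$.*

Appendix B contains the proof, and Table 2 lists its steps.

| Step | Property obtained | Load of a bin |
|---|---|---|
| Choose templates | Selected linear functions change by $O(1)$ | $\le1$ |
| Place jobs larger than $1/3$ | $O(\sqrt k)$ bins per machine are sealed | $\le3/2$ if sealed, else $\le1$ |
| Spread the remaining jobs | Every job is covered $k$ times | $\le7/6$ if unsealed |
| Round the remaining jobs | Every bin holds a set of jobs | $\le3/2$ |

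*Table 2. The proof of Theorem 6, with $T=1$.*

In a $1/k$-integral solution, every job uses at most $k$ machines. Moreover, for fixed $\varepsilon>0$, a solution of $\mathrm{CLP}(P,T)$ with $T\le(1+\varepsilon)\mathrm{LP}(P)$ can be found in polynomial time [1, 15]. Theorems 5 and 6 therefore give two further tight statements.

**Corollary 7.** *Fix $k\ge k_0$ and consider restricted assignment instances.*

1. *The sets $\mathcal M_j$ can always be shrunk to at most $k$ machines each while increasing $\mathrm{LP}(P)$ by a factor of at most $3/2$. No smaller factor works for any constant bound on $|\mathcal M_j|$.*
2. *For every $\varepsilon>0$, $\mathrm{LP}_k$ can be approximated within $3/2+\varepsilon$ in polynomial time. No factor below $3/2$ is possible unless $\mathsf P=\mathsf{NP}$.*

## 4 Identical machine scheduling

The two-machine theorem of [4] implies their conjecture for $m=2$. For three identical machines, Kurpisz et al. [10] found an instance with a gap larger than $1$. Its jobs are the 15 edges of the Petersen graph, and its tight configurations are the six perfect matchings. As observed in [4], it has a half-integral solution.

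Each edge of the Petersen graph corresponds to the pair of perfect matchings that contain it. In Appendix C we replace the pairs from a 6-element set by the $N$-element subsets of a $3N$-element set, and we choose the processing times generically.

**Theorem 8.** *For every $N\ge3$ there is an instance $P$ of $P3||C_{\max}$ such that $\mathrm{LP}_k(P)=\mathrm{LP}(P)$ if and only if $N$ divides $k$. In every solution of $\mathrm{CLP}(P,\mathrm{LP}(P))$, some job uses all three machines.*

Thus two is the largest number of machines for which the conjecture holds, even without assignment restrictions.

## 5 Unrelated machine scheduling

In $R|\mathcal M_j|C_{\max}$, the size of a job may depend on the machine. The proof of Theorem 6 needs a copy to keep its size when it moves, and this assumption cannot be dropped. The example below adapts the last level of the trees of Verschae and Wiese [16].

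**Proposition 9.** *For every $k\ge1$, $\mathrm{IG}_k(R|\mathcal M_j|C_{\max})=2$.*

*Proof.* The upper bound follows from $\mathrm{IP}(P)\le2\,\mathrm{LP}(P)$ [11].

For the lower bound, take $N$ main machines, each with its own helper machine. One job $g$ has size $N$ on every main machine. Each main machine also has $N$ private jobs, of size $1$ there and size $N$ on its helper. No other assignments are allowed. On each main machine, give weight $1/N$ to $\{g\}$ and weight $1-1/N$ to the set of its private jobs. On each helper, give weight $1/N$ to each private job. This shows that $\mathrm{LP}(P)=N$.

Consider a $1/k$-integral solution at $T<2N$. Some main machine has an amount of at least $1/k$ of $g$. Each of its configurations containing $g$ omits at least $2N-T$ private jobs. Its helper therefore receives a total amount of at least $(2N-T)/k$. A configuration of the helper has at most one job, so $T\ge2N-k$. Now let $N\to\infty$. ∎

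## 6 Conclusion and open problems

For restricted assignment, $3/2$ is the least factor at which the configuration LP admits uniformly bounded denominators. It is also the least factor at which all jobs can be confined to boundedly many machines.

One may still seek a gap-preserving reduction, in the sense of [4], that maps every instance to one satisfying $\mathrm{LP}_2=\mathrm{LP}$. Such a map exists if and only if the integrality gap is exactly $3/2$. Indeed, apply the final rounding of Appendix B to the amounts of a half-integral solution. Every prefix sum grows by at most $1/2$, so $\mathrm{IP}\le\frac32\mathrm{LP}_2$. Conversely, the instance of Theorem 5(1) with $N=2$ has a half-integral solution at $T=2$ and gap $3/2$.

Our upper bound says nothing about small $k$. For $k=2$, Theorem 5 and [8] give $3/2\le\mathrm{IG}_2\le11/6$. Any improvement of the lower bound would also apply to the integrality gap.

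**Question 10.** Does Theorem 6 hold with $k_0=2$?

## A Restricted assignment: the lower bound

Let $A$ be a non-negative integer matrix with no zero row or column, and let $Q(A)=\{z\ge0:Az=\mathbf 1\}$. All points of $Q(A)$ have coordinates at most $1$. For each entry $A_{r,s}$, create $A_{r,s}$ *cells* belonging to row $r$ and column $s$. Order the cells of each column cyclically, and write $c'$ for the successor of $c$ (possibly $c'=c$).

The instance $P_A$ has two machines $c^+,c^-$ for each cell $c$, and one machine $r$ for each row $r$. Each cell $c$, in row $r$, contributes three jobs:

- a job of size $2$, allowed on $c^+$ and $c^-$;
- a unit *link job*, allowed on $c^+$ and $(c')^-$;
- a unit *row job*, allowed on $c^+$ and $r$.

Each row $r$ contributes two more unit jobs. The job $\ell_r$ is allowed only on $r$. The job $g_r$ is allowed on $c^-$ for all cells $c$ of the row.

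We have $2\le\mathrm{LP}(P_A)\le\mathrm{IP}(P_A)\le3$. For the last inequality, put the two unit jobs of each cell $c$ on $c^+$ and its job of size $2$ on $c^-$, and assign $\ell_r$ and $g_r$ to any allowed machines.

**Lemma 11.** *In every solution of $\mathrm{CLP}(P_A,2)$, the amount of the size-$2$ job of a cell $c$ on $c^+$ depends only on the column of $c$. These amounts form a point $z\in Q(A)$. If $c$ lies in row $r$ and column $s$, then $g_r$ has amount $z_s$ on $c^-$. Conversely, every $z\in Q(A)$ arises from a solution, which can be chosen $1/k$-integral if $z$ is.*

*Proof.* Let $z_c$ be the amount in question. A unit job has amount at most $1-z_c$ on $c^+$ and at most $z_c$ on $c^-$. Covering the link job requires $(1-z_c)+z_{c'}\ge1$. Hence $z_c$ is constant around each column.

Fix a row $r$. The row job of $c$ has amount at least $z_c$ on machine $r$, which also holds $\ell_r$. Summing over the cells of the row gives $\sum_cz_c\le1$. Covering $g_r$ requires $\sum_cz_c\ge1$. Thus $Az=\mathbf 1$, and $g_r$ has amount exactly $z_c$ on each $c^-$.

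For the converse, let $z_c$ be the coordinate of $z$ for the column of $c$. On $c^+$, give weight $z_c$ to the job of size $2$ and weight $1-z_c$ to the pair of allowed unit jobs. Do the same on $c^-$ with the weights exchanged. On machine $r$, give weight $z_c$ to the pair formed by $\ell_r$ and the row job of $c$, for each cell $c$ of the row. Every machine has total weight $1$, and every job is covered exactly once. ∎

*Proof of Theorem 5.* For (1), use the $1\times1$ matrix $A=(N)$. Taking $N=k+1$ gives $\mathrm{IG}_k\ge3/2$.

For (2), use the system
$$
z_0=1,\qquad z_{s-1}+w_s=1,\qquad2z_s+w_s=1\qquad(s\in[t]).
$$
Its unique solution is non-negative and has $z_t=2^{-t}$. There are $5t+1$ cells and $2t+1$ rows, hence $12t+3$ machines.

For (3), we reduce from Exact Cover. Given a $0/1$ matrix $B$ with no zero row or column, this problem asks whether $By=\mathbf 1$ has a $0/1$ solution. Use the system $kw=1$, $Bz+(k-1)w\mathbf 1=\mathbf 1$. It is equivalent to $w=1/k$ and $B(kz)=\mathbf 1$. It therefore has a non-negative $1/k$-integral solution exactly when an exact cover exists. ∎

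## B Restricted assignment: the upper bound

Throughout this appendix, $k$ is sufficiently large and all constants in $O(\cdot)$ are absolute. Divide all sizes by $T$, and number the jobs so that $1\ge p_1\ge\dots\ge p_n$. Let $x$ be the given solution and put $u=kx$. All vectors $v$ below are indexed by the support of $u$. Define
$$
b_{ij}(v)=\sum_{C\ni j}v_{i,C},\qquad a_{ij}=b_{ij}(u).
$$
For a set $J$ of jobs, write $a_i(J)=\sum_{j\in J}a_{ij}$, and likewise for other quantities indexed by $i$ and $j$.

### B.1 Classes of jobs

A job is *big* if $p_j>1/2$, *medium* if $1/3<p_j\le1/2$, and *small* otherwise. A configuration has at most one big job, and at most two jobs that are not small. We have
$$
\sum_ia_{ij}=k,\qquad\sum_jp_ja_{ij}\le k,\qquad\sum_{j\text{ not small}}a_{ij}\le2k.\tag{1}
$$

Let $c=\lceil k^{2/3}\rceil$ and $\mu=\lceil k^{5/6}\rceil$. A medium or small job $j$ is a *resident* of machine $h$ if $a_{hj}>k-c$. It is then a *visitor* of every machine $i\ne h$ with $a_{ij}>0$. A medium or small job that resides nowhere is *free*. Since $c\le k/3$, a job resides on at most one machine, and (1) gives the following.

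> (R) The residents of a machine have total size at most $2$, and at most two of them are medium.

For a resident $j$ of $h$, and a machine $i$ that it visits, define
$$
e_j(v)=\sum_{C\not\ni j}v_{h,C},\qquad s_{ij}=\frac{a_{ij}}{k-a_{hj}},\qquad d_{ij}(v)=s_{ij}\,e_j(v).
$$
Thus $e_j$ counts the copies missing on $h$, and the *demand* $d_{ij}$ is the share of them charged to $i$. If $j$ visits any machine, the numbers $s_{ij}$ sum to $1$. Otherwise $a_{hj}=k$, and $e_j$ is identically zero. For a free job, let $d_{ij}(v)=a_{ij}$. For both visitors and free jobs, $d_{ij}(u)=a_{ij}$.

A medium job is *light on $i$* if $0<a_{ij}\le\sqrt k$, and *heavy on $i$* if $\sqrt k<a_{ij}\le k-c$. By (1), at most $2\sqrt k$ jobs are heavy on $i$.

Each machine $i$ has two *lists*, both ordered by job index: its big jobs with $a_{ij}>0$, and its light jobs. Cut each list greedily into maximal consecutive *blocks* $G$, each of which is a single job or satisfies $a_i(G)\le\sqrt k$. Any two consecutive blocks have total $a_i$-value above $\sqrt k$. Hence each list has at most $4\sqrt k+1$ blocks.

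### B.2 Choosing the templates

Let $y_i(v)$ be the sum of $v_{i,C}$ over the configurations $C$ that contain a big job. The next lemma combines the slots of Shmoys and Tardos [14] with the argument of Beck and Fiala [2], in the iterative form used in [9].

**Lemma 12.** *Let $\mathcal F$ be a finite family of affine functions of $v$ with non-negative coefficients. Suppose that the coefficients of each coordinate sum, over $\mathcal F$, to at most $\Delta>0$. Then there are an integral vector $v\ge0$ and an assignment of $k$ copies of every big job to machines such that:*

1. *$\sum_Cv_{i,C}=k$ for every machine $i$;*
2. *machine $i$ receives exactly $y_i(v)$ copies, all of jobs from its big list, and at most $\lceil a_i(J)\rceil$ of them come from any prefix $J$ of that list;*
3. *$|f(v)-f(u)|\le4\Delta$ for all $f\in\mathcal F$.*

*Proof.* On each machine $i$, lay out intervals of lengths $a_{ij}$ along $[0,y_i(u)]$, in the order of the big list. Cut this segment at the integers into *slots*. Let $z_{js}$ be the length of job $j$ in slot $s$, and keep as variables only the pairs for which this length is positive. The *occupancy* of slot $s$ is $\sum_jz_{js}$.

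Consider the polytope of pairs $(v,z)$ given by the following constraints:

- $\lfloor u\rfloor\le v\le\lceil u\rceil$, $z\ge0$, $\sum_Cv_{i,C}=k$ for each machine, and $\sum_sz_{js}=k$ for each big job;
- on each machine $i$, the last slot has occupancy at most $1$, all other slots have occupancy $1$, and the occupancies sum to $y_i(v)$;
- $f(v)=f(u)$ for all $f\in\mathcal F$.

It contains the initial pair $(u,z)$. Repeat the following step until $v$ is integral. Choose a vertex and permanently fix its integral $v$-coordinates. Then delete the equation of every $f$ whose coefficients on the fractional $v$-coordinates sum to at most $4\Delta$. Such a function can afterwards change by at most $4\Delta$.

We claim that some equation is deleted whenever $v$ has $q>0$ fractional coordinates. Suppose not. Then fewer than $q/4$ equations from $\mathcal F$ remain.

Call machine $i$ *open* if $y_i(v)$ is not an integer. The slots with non-integral occupancy are exactly the last slots of open machines. Let $H$ be the bipartite graph on big jobs and slots formed by the fractional coordinates of $z$. In each component of $H$, the occupancies have an integral sum, because the job totals are integers and so are all $z$-values leaving the component. Hence a component that contains the last slot of one open machine contains those of at least two.

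We seek a direction $\delta$, supported on the fractional coordinates of $v$, that satisfies these homogeneous equations:

- (a) on a machine that is not open, $\delta$ sums to zero over the configurations with a big job, and also over those without one;
- (b) on an open machine, $\delta$ sums to zero;
- (c) for each component of $H$, the values $y_i(\delta)$ sum to zero over the open machines whose last slot lies in it;
- (d) the remaining functions of $\mathcal F$ are constant along $\delta$.

The non-trivial equations in (a) and (b) involve disjoint sets of at least two fractional coordinates each, so there are at most $q/2$ of them. Each open machine has at least two fractional coordinates, so (c) has at most $q/4$ non-trivial equations. In total there are fewer than $q$ equations, and a solution $\delta\ne0$ exists.

By (c), alternating changes along paths of $H$ give a direction $\zeta$ for $z$ with three properties. It preserves all job totals, it changes the occupancy of the last slot of each open machine $i$ by $y_i(\delta)$, and it preserves all other occupancies. Only non-integral coordinates and occupancies change. Therefore $(v,z)\pm\varepsilon(\delta,\zeta)$ are both feasible for small $\varepsilon>0$, which is impossible at a vertex. This proves the claim.

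After at most $|\mathcal F|+1$ steps, $v$ is integral and every occupancy is $0$ or $1$. Lemma 3 rounds $z$ to an integral vector with the same job totals and occupancies. This assigns the copies of the big jobs. The jobs of a prefix $J$ occur only in the first $\lceil a_i(J)\rceil$ slots of machine $i$, which gives statement 2. ∎

We apply the lemma to the following functions, taken for all machines $i$. The last column bounds the total coefficient of any one coordinate in that row. The bounds involving $d_{ij}$ or $e_j$ follow from (R) and $\sum_is_{ij}\le1$.

| | Functions | Bound |
|---|---|---|
| (F1) | $b_{ij}$, for each medium job $j$ | 2 |
| (F2) | $b_i(G)$, for each block $G$ of either list | 2 |
| (F3) | $d_i(G)$, for each block $G$ of the light list | 2 |
| (F4) | $\sum p_jb_{ij}$ and $\sum p_jd_{ij}$, both over the small visitors of $i$ | $1+2$ |
| (F5) | $\sum p_je_j$, over the small residents of $i$ | 2 |
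| (F6) | $\sum_{C\text{ of type }t}v_{i,C}$, for $t=0,\dots,12$ | 1 |

Here the *type* of $C$ is $\lfloor12\,p(C\cap\Phi)\rfloor$, where $\Phi$ is the set of small free jobs. We may take $\Delta=12$, so every listed function changes by at most $48$.

Fix the resulting vector $v$, and write $b_{ij},d_{ij},e_j,y_i$ for the values at $v$. Machine $i$ gets $v_{i,C}$ bins with *template* $C$, hence $k$ bins in total.

A prefix of a list consists of $O(\sqrt k)$ whole blocks and possibly a proper part of one more block. That block has $a_i$-value at most $\sqrt k$, so its $b_i$-value (and its $d_i$-value, if it is light) is at most $\sqrt k+48$. All terms are non-negative. Hence (F2) and (F3) give
$$
\begin{aligned}
|b_i(J)-a_i(J)|&=O(\sqrt k)&&\text{for every prefix $J$ of either list},\\
|d_i(J)-a_i(J)|&=O(\sqrt k)&&\text{for every prefix $J$ of the light list}.
\end{aligned}\tag{2}
$$

### B.3 Big and medium jobs

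Let $V_i$ be the set of small visitors of $i$. Some bins will be declared *sealed*, after which nothing is added to them.

**Lemma 13.** *The bins can be filled with sets of allowed jobs so that:*

1. *every big or medium job lies in at least $k$ bins;*
2. *the small jobs in a bin of machine $i$ are exactly the small residents of $i$ in its template;*
3. *each machine has $O(\sqrt k)$ sealed bins, each of load at most $3/2$;*
4. *an unsealed bin of machine $i$ with template $C$ has load at most $1-p(C\cap\Phi)-p(C\cap V_i)$.*

*Proof.* We first round the demands $d_{ij}$ of the light and heavy jobs to integers $n_{ij}$, using Lemma 3. One laminar family groups the pairs $(i,j)$ by job. The other consists of the prefixes of the light lists. The total demand of a job is an integer, namely $k$ if it is free and $e_j$ otherwise, so it is preserved. For a resident $j$ of $h$ we have $e_j=k-b_{hj}$, so (F1) gives $d_{ij}\le a_{ij}+48$. Hence, for all these pairs and all prefixes $J$ of the light list of $i$,
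$$
n_{ij}\le a_{ij}+49,\qquad n_i(J)\le d_i(J)+1.\tag{3}
$$

Fix a machine $i$ and fill each bin with its template. Keep the residents of $i$ and the heavy jobs, and remove all other jobs. Each removed big or light job leaves a *seat* of its own size. It suffices to place the big copies assigned by Lemma 12, and to reach at least $n_{ij}$ copies of each light or heavy job $j$.

*Filling the seats.* We treat the two lists separately, by a shift as in linear grouping [6]. By Lemma 12, (2) and (3), there is an integer $R=O(\sqrt k)$ such that, for every prefix $J$, at most $b_i(J)+R$ copies of jobs in $J$ must be placed. The jobs of $J$ have left exactly $b_i(J)$ seats. Put $R'=2\lceil\sqrt k+49\rceil$.

Order the copies according to the list, and set aside the first $R+R'$ of them (or all, if there are fewer). Process the others in order. Suppose the current copy belongs to job $j$, and let $J$ be the prefix ending at $j$. This copy and all earlier ones belong to $J$, so at most $b_i(J)-R'-1$ copies have been seated. Thus at least $R'+1$ seats left by $J$ are vacant, and each has size at least $p_j$.

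If $j$ is big, any of these seats will do, since a bin has at most one big seat. If $j$ is light, it lies in at most $\sqrt k+49$ bins by (3), and these bins have at most $R'$ seats. In either case we can seat the copy in a bin that does not yet contain $j$. Once both lists are processed, every bin satisfies the bound in statement 4.

*The remaining big copies.* There are $y_i$ big copies and $y_i$ big seats in total. Put the big copies that were set aside into the vacant big seats, regardless of size, and seal those bins. The other jobs in such a bin have total size below $1/2$, so its load is at most $3/2$.

*The remaining medium copies.* We still have to place $O(\sqrt k)$ light copies. In addition, each of the at most $2\sqrt k$ heavy jobs lacks at most $97$ copies, by (3) and (F1). Put each of these $O(\sqrt k)$ copies into an unsealed bin that does not contain its job, and seal that bin. Its load is at most $1+1/2$.

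Such a bin always exists. The job currently lies in fewer than $n_{ij}\le k-c+49$ bins of the machine. Only $O(\sqrt k)$ bins are ever sealed, and this is less than $c-49$ for large $k$. ∎

### B.4 Small jobs

**Lemma 14.** *Fractional amounts of allowed small jobs can be added to the unsealed bins so that no bin holds more than one unit of a job, every small job has total amount at least $k$ over all bins, and every unsealed bin has load at most $7/6$.*

*Proof.* Fix a machine $i$, and let $F=O(\sqrt k)$ be its number of sealed bins. We add the following amounts on this machine:

- at least $a_{ij}$ of each small free job;
- $\max\{e_j-\mu,0\}$ of each small resident;
- $s_{ij}\min\{e_j,\mu\}$ of each small visitor.

Over all machines, a free job then receives at least $k$. Any other small job receives $e_j$, in addition to the $k-e_j$ copies that it already has.

*Free jobs.* Let $U_t$ be the total $u$-weight of the configurations of type $t$ on machine $i$. We ignore types with $U_t=0$, since no bin has such a template. For $j\in\Phi$, define
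$$
w_{tj}=\frac1{U_t}\sum_{C\text{ of type }t,\ j\in C}u_{i,C}.
$$
Then $\sum_tU_tw_{tj}=a_{ij}$, and $\sum_{j\in\Phi}p_jw_{tj}\le\min\{1,(t+1)/12\}$. Give the amount $w_{tj}$ of each $j\in\Phi$ to every unsealed bin whose template $C$ has type $t$. This adds at most $p(C\cap\Phi)+1/12$ to the load of the bin.

Let $r_j\ge0$ be the amount of $j$ still needed to reach $a_{ij}$. By (F6), at least $U_t-48-F$ unsealed bins have type $t$. Hence $r_j\le(48+F)\sum_tw_{tj}$, and
$$
\sum_{j\in\Phi}p_jr_j\le13(48+F)=O(\sqrt k).
$$
The *vacancy* of a bin for $j$ is $1$ minus the amount of $j$ in it. If $r_j>0$, the vacancies of the unsealed bins sum to
$$
(k-F)-(a_{ij}-r_j)\ge c-F+r_j,
$$
because $j$ is free. Distribute $r_j$ in proportion to these vacancies. No vacancy is exceeded, and each bin receives at most $r_j/(c-F)$. Over all free jobs, this adds $O(\sqrt k/c)=O(k^{-1/6})$ to the load of a bin.

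*Residents.* Let $j$ be a small resident of $i$ with $e_j>\mu$. At least $e_j-F$ unsealed bins do not contain $j$. Spread the amount $e_j-\mu$ evenly over these bins. Since $F<\mu$, each receives at most $\min\{1,e_j/(\mu-F)\}$.

Every resident has $e_j(u)<c$. By (R) and (F5), the sum of $p_je_j$ over the small residents of $i$ is at most $2c+48$. This step therefore adds $O(c/\mu)=O(k^{-1/6})$ to the load of a bin.

For large $k$, the two error terms sum to at most $1/24$. By Lemma 13, an unsealed bin with template $C$ now has load at most
$$
1+\tfrac1{12}+\tfrac1{24}-p(C\cap V_i)=\tfrac98-p(C\cap V_i).\tag{4}
$$

*Visitors.* The expression (4) is positive for every template. Summing it over all $k$ bins shows that the unsealed bins have total load at most $\frac98k-\sum_{j\in V_i}p_jb_{ij}$. The visitors add at most $\sum_{j\in V_i}p_jd_{ij}$. The two sums over $V_i$ agree at $u$, so by (F4) the total load of the unsealed bins never exceeds $\frac98k+96$.

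Process the visitors one at a time. For each, pass through the unsealed bins and add as much of its remaining amount as possible, subject to the limits of one unit per bin and load $7/6$. Suppose some visitor cannot be placed completely. Then every unsealed bin has load $7/6$ or holds a full unit of this visitor. The amount to be placed is at most $\mu$, so at most $\mu$ bins hold a full unit. It follows that
$$
\tfrac76(k-F-\mu)\le\tfrac98k+96,
$$
which is false for large $k$. ∎

*Proof of Theorem 6.* Let $\xi_{\beta j}\in(0,1]$ be the positive amounts added in Lemma 14, where $\beta$ ranges over the bins of all machines. If $\xi_{\beta j}>0$, then $\beta$ did not contain $j$ after Lemma 13. Apply Lemma 3 to $\xi$. The first laminar family groups the pairs $(\beta,j)$ by job. The second consists, for each bin, of the prefixes of its pairs in order of job index. We obtain a $0/1$ vector $\xi'$.

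The total amount added for each job was at least the integer number of copies it lacked, and this remains true for $\xi'$. So every job now lies in at least $k$ distinct bins.

Consider an unsealed bin. Let $q_1\ge\dots\ge q_\ell$ be the sizes of the jobs in its pairs, and put $q_{\ell+1}=0$. Let $D_t\le1$ be the sum of $\xi'-\xi$ over its first $t$ pairs. By summation by parts, the rounding changes its load by
$$
\sum_{t=1}^{\ell}(q_t-q_{t+1})D_t\le q_1\le\tfrac13.
$$
Its final load is thus at most $7/6+1/3=3/2$. Sealed bins are unchanged. In the original scale all loads are integers, so Lemma 2 gives a $1/k$-integral solution of $\mathrm{CLP}(P,\lfloor3T/2\rfloor)$.

Every requirement that $k$ be large was independent of the instance, which gives the constant $k_0$. For fixed $k$, the construction computes polynomially many vertices of linear programs of polynomial size and performs the greedy steps above, so it runs in polynomial time. The matching lower bound is Theorem 5. ∎

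## C Identical machine scheduling

Fix $N\ge3$. The jobs are the $N$-element subsets of $[3N]$. For $e\in[3N]$, let $C_e$ be the set of jobs that contain $e$, and let $\chi_e$ be its incidence vector. The coordinate of $\sum_e\lambda_e\chi_e$ at job $j$ is $\lambda(j)=\sum_{e\in j}\lambda_e$. For any $e\ne f$, there are jobs $j,j'$ that differ only by exchanging $e$ for $f$, and then
$$
\lambda(j)-\lambda(j')=\lambda_e-\lambda_f.\tag{5}
$$

**Lemma 15.** *The only $0/1$ vectors in the affine hull of $\chi_1,\dots,\chi_{3N}$ are these vectors themselves.*

*Proof.* Suppose that $\sum_e\lambda_e=1$ and $\lambda(j)\in\{0,1\}$ for all jobs $j$. By (5), all differences $\lambda_e-\lambda_f$ lie in $\{0,\pm1\}$. Hence $\lambda=\alpha\mathbf 1+\mathbf 1_S$ for some real $\alpha$ and some proper subset $S$ of $[3N]$. The normalisation gives
$$
\lambda(j)=\frac{1-|S|}3+|j\cap S|,
$$
so $|S|\equiv1\pmod3$.

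If $|S|\ne1$, then both $S$ and its complement have at least two elements. Extend two elements of $S$, and two elements outside $S$, by the same $N-2$ further elements. The values of $\lambda$ on the two resulting jobs differ by $2$, a contradiction. Thus $|S|=1$ and $\alpha=0$. ∎

*Proof of Theorem 8.* Let $W=\{p:p(C_e)=1\text{ for all }e\}$. This rational affine space contains a positive constant vector. If the equation $p(C)=1$ holds throughout $W$, then it is a linear combination of the defining equations, with coefficients summing to $1$. By Lemma 15, $C$ is then one of the sets $C_e$.

For every other set $C$ of jobs, the equation $p(C)=1$ defines a proper, possibly empty, affine subspace of $W$. Choose a positive rational $p\in W$ outside these finitely many subspaces, and multiply it by a common denominator $T$. In the resulting instance, the sets of size exactly $T$ are precisely the $C_e$.

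Every job lies in $N$ of the $3N$ sets $C_e$, so the total size of all jobs is $3T$. Hence $\mathrm{LP}(P)\ge T$. Split the sets $C_e$ into three groups of $N$, one per machine, and give each set the weight $1/N$. This is a solution at $T$. Thus $\mathrm{LP}(P)=T$, and $\mathrm{LP}_k(P)=T$ whenever $N$ divides $k$.

Now take any solution $x$ at $T$. Since the total size is $3T$, every configuration in its support has size exactly $T$, and so is some $C_e$. The weights $\lambda_e=\sum_ix_{i,C_e}$ satisfy $\lambda(j)=1$ for every job. By (5), they all equal $1/N$. If $x$ is $1/k$-integral, it follows that $N$ divides $k$.

Finally, each machine uses at least $N\ge3$ of the sets $C_e$. We can therefore choose distinct $e_1,e_2,e_3$ with $x_{i,C_{e_i}}>0$ for $i=1,2,3$. Any job containing $e_1,e_2,e_3$ uses all three machines. ∎
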